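\documentclass[10pt]{article}

\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}

\newcommand{\EMB}{\textsc{EMB}}
\newcommand{\Gap}{\textsc{Gap}}
\newcommand{\capa}{\mathit{cap}}
\newcommand{\load}{\mathit{load}}
\newcommand{\OPT}{\mathrm{OPT}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Tight Hardness of Approximation for\\ Virtual Network Embedding with Replica Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\sloppy

\begin{abstract}
We study the embedding of a virtual cluster in a capacitated tree whose
servers store replicated data chunks, possibly several per server. Fuerst,
Pacut and Schmid proved that minimizing the reserved bandwidth is NP-hard, even
with two replicas per chunk type. We determine how well the problem can be
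approximated.

Suppose that each virtual machine processes at most one chunk. For every
$\delta\in(0,1)$, it is NP-hard to find an embedding of a feasible instance even
if cost is ignored and all capacities may be exceeded by a factor $2-\delta$.
This holds with two replicas per chunk type, on balanced trees whose height
depends only on $\delta$. The factor two is tight: with doubled capacities, we
compute an embedding of cost at most $1+\varepsilon$ times the original optimum
in time $N^{O(1/\varepsilon)}$, where $N$ is the input length. For unbounded
replication this exponent is optimal under Gap-ETH.

If a machine may process two or more chunks, no constant capacity augmentation
suffices unless $\mathrm{P}=\mathrm{NP}$. Without capacities, exact optimization
remains NP-hard with two replicas on trees of height two.
\end{abstract}

\section{Introduction}

A batch-processing job in a datacenter needs two kinds of bandwidth. Its virtual
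machines read input chunks from a distributed file system, and they exchange
intermediate results with each other. Performance is predictable only if both
kinds are reserved in advance. Since the file system keeps several replicas of
each chunk, the operator has to decide where the machines run, which replicas are
read, and which machine reads each of them.

Fuerst, Pacut and Schmid~\cite{FPS15} formalized this task as the problem $\EMB$.
They proved it NP-hard on capacitated trees of height three, even with two
replicas per chunk type. Later work~\cite{FPCS15,FPS17} classified many variants
as polynomial or NP-hard. These hardness results concern exact optimization. An
operator might accept a slightly more expensive embedding, or keep spare capacity
on the links, and it is natural to ask how much slack makes the problem tractable.

\textbf{Our Contributions.} Let $m$ be the largest number of chunks that one
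machine may process. Our main result is that for $m=1$ the required capacity
augmentation is exactly two.
\begin{enumerate}
\item For every $\delta\in(0,1)$, it is NP-hard to distinguish feasible instances
  from instances that stay infeasible when all capacities are multiplied by
  $2-\delta$. Two replicas per type suffice, and the tree is balanced, of a
  constant height depending on $\delta$ (Theorem~\ref{thm:main}). Factors below
  $5/4$ are hard already at height one (Theorem~\ref{thm:star}). In both
  reductions a server may store several chunk types.
\item On every tree, and for any number of replicas, doubled capacities allow a
  $(1+\varepsilon)$-approximation of the cost in time $N^{O(1/\varepsilon)}$
  (Theorem~\ref{thm:alg}).
\item The $\varepsilon$ cannot be removed unless $\mathrm{P}=\mathrm{NP}$. Exact
  optimization is NP-hard without any capacities, at height two, with two
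  replicas per type and one replica per server (Theorem~\ref{thm:exact}). Under
  Gap-ETH and with unbounded replication, the exponent $O(1/\varepsilon)$ cannot
  be improved either (Theorem~\ref{thm:time}).
\end{enumerate}
Theorems~\ref{thm:two}, \ref{thm:three} and~\ref{thm:algtwo} treat the other
values of $m$. Assuming $\mathrm{P}\neq\mathrm{NP}$, we obtain the following
picture of what is achievable in polynomial time. All its lower bounds hold with
at most two replicas per type.

\begin{center}
\begin{tabular}{l|l|l}
chunks per machine & capacity augmentation & cost, without capacities\\ \hline
$m=1$ & exactly $2$ & NP-hard, has a PTAS\\
$m=2$ & no constant factor & NP-hard, has a PTAS\\
$3\le m\le\infty$ & no constant factor & no constant factor
\end{tabular}
\end{center}

\section{Model}\label{sec:model}

We use the model of~\cite{FPS15} and restate it here.

\subsection{Fundamental Parts}

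\textbf{\emph{The Substrate Network.}} The physical network is an undirected tree
$T$. Its leaves are \emph{servers}, and each link $e$ has a capacity $\capa(e)$,
which is a nonnegative integer or $\infty$. A rooted tree is \emph{balanced} if
all servers have the same depth. A \emph{rack} is a child of the root together
with the servers attached to it; its link to the root is its \emph{uplink}.

\textbf{\emph{The Input Data.}} There are $\tau$ chunk types, or \emph{chunks} for
short. Each has one or more replicas, stored at given servers. A server may store
replicas of several types.

\textbf{\emph{The Virtual Network.}} There are $n$ virtual machines, called
\emph{nodes}. An \emph{embedding} places the nodes on $n$ distinct servers, which
are then \emph{occupied}; the other servers are \emph{empty}. It also selects one
\emph{active} replica of each chunk and assigns it to a node, with at most $m$
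chunks per node. Nodes without a chunk are \emph{idle}. The \emph{access path} of
a chunk is the path in $T$ from its active replica to its node. The embedding
reserves bandwidth $b_1$ on every access path, and bandwidth $b_2$ on the path
between every two nodes. Here $b_1$ and $b_2$ are positive integers.

We write $\EMB_m$ for the problem with a given $m\in\{1,2,\dots,\infty\}$. The
chunk-node matchings in the proofs of~\cite{FPS15} correspond to $m=1$, which is
our main case. The cost formula in that paper also permits a set of chunks per
node, so we cover every $m$.

\subsection{Optimization Objective}

Root $T$ at any vertex. For a link $e$, let $x_e$ be the number of nodes below $e$
and let $f_e$ be the number of access paths through $e$. The reservation on $e$ is
\[
\load(e)=b_1f_e+b_2\,g(x_e),\qquad\text{where } g(x)=x(n-x).
\]
It does not depend on the root. The cost, or \emph{footprint}, of an embedding is
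$F=\sum_e\load(e)$. Equivalently, $F$ is $b_1$ times the total length of the
access paths plus $b_2$ times the sum of the pairwise node distances.

An embedding is \emph{$\gamma$-feasible} if $\load(e)\le\gamma\cdot\capa(e)$ for
all $e$, and \emph{feasible} if it is $1$-feasible. We denote by $\OPT$ the least
footprint of a feasible embedding ($\infty$ if there is none), and by $N$ the
length of the input.

\subsection{Decision problem}

For $\gamma\ge1$, the problem $\Gap_m(\gamma)$ is to distinguish instances of
$\EMB_m$ that have a feasible embedding from instances that have no
$\gamma$-feasible embedding. If it is NP-hard and $\mathrm{P}\ne\mathrm{NP}$, then
no polynomial-time algorithm returns a $\gamma$-feasible embedding for every
feasible instance, whatever footprint we allow.

\section{Hardness of problem with augmented bandwidth}\label{sec:hard}

We reduce from \textsc{Set Cover}. Trevisan~\cite{Tre01}, using the reduction of
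Feige~\cite{Fei98}, showed that with sets of size at most $L$ it is NP-hard to
approximate within $\ln L-O(\ln\ln L)$. We need the following gap form.

\begin{quote}
For every constant $c\ge1$ there is an $L$ for which the following is NP-hard.
Given an integer $t$ and a family of sets of size at most $L$ with union $U$,
distinguish whether $t$ sets cover $U$ or every cover has more than $ct$ sets.
\end{quote}

The gadget for a set will be a path with many servers at its far end. The path has
room for the traffic of nodes on these servers. Alternatively, it has room for one
chunk transfer per element of the set, because these transfers use different
links. A single transfer together with almost all of the nodes nearly doubles the
load of a link. So every set that is used forces many servers to stay empty, and
the number of empty servers is fixed by the instance.

\textbf{Construction.} Fix $\delta\in(0,1)$, let $q=\lceil 2/\delta\rceil$, and
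take $L$ for $c=2q$. We discard empty sets and list every set three times. Then the
number $M$ of sets is at least three, and every element $u$ lies in $d_u\ge3$ sets.
We may assume $1\le t\le M$. Put
\[
D=\sum_{u\in U}d_u,\qquad K=8qLD,\qquad n=MK+2D,
\]
\[
b_1=g(K),\qquad b_2=1,\qquad C=b_1+2Ln .
\]

\begin{enumerate}
\item \emph{Tree Construction.} We attach three kinds of gadgets to the root.
  \begin{itemize}
  \item The gadget of a set $S=\{u_1,\dots,u_\ell\}$ is a path
    $p_1,\dots,p_{2\ell+1}$, where $p_1$ is a child of the root. The $2\ell+1$
    links between the root and $p_{2\ell+1}$ form its \emph{spine}. For
    $1\le j\le\ell$, one server, the \emph{sender} of $(u_j,S)$, is attached to
    $p_{2j-1}$, and one server, the \emph{receiver} of $(u_j,S)$, is attached to
    $p_{2j}$. Finally, $K$ \emph{filler servers} are attached to $p_{2\ell+1}$.
  \item The gadget of an element $u$ is a rack with $d_u-1$ servers.
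  \item The \emph{pool} is a rack with $tK$ servers.
  \end{itemize}
  We subdivide the links incident to servers so that every server has depth $2L+2$.

\item \emph{Chunk Distribution.} For every pair $u\in S$ there is a chunk
  $c(u,S)$, stored at the sender of $(u,S)$ and at the first server of the gadget
  of $u$. Every sender also stores a \emph{private} chunk, which has no other
  replica. Every filler server stores its own \emph{filler} chunk, whose second
  replica is at the first server of the pool. Thus $\tau=2D+MK=n$.

\item \emph{Bandwidth Constraints.} Spine links have capacity $C$. The uplink of
  each element gadget has capacity $Dn$. All other capacities are infinite.
\end{enumerate}

The size of the instance and all finite numbers in it are polynomially bounded.

\textbf{Proof of correctness of construction.} We have $K\ge8qL$ and $n\ge3K$, so
the Spine Lemma (Lemma~\ref{lem:spine} in Section~\ref{sec:lemmas}) applies. Note
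that at most $K+2L$ servers lie below a spine link, and that they include all
filler servers of its gadget.

\begin{theorem}\label{thm:main}
For every $\delta\in(0,1)$ there is an $h$ such that $\Gap_1(2-\delta)$ is NP-hard
on balanced trees of height $h$, with at most two replicas per chunk type and no
idle nodes.
\end{theorem}

\begin{proof}
We show that a cover by $t$ sets yields a feasible embedding, and that a
$(2-\delta)$-feasible embedding yields a cover by fewer than $2qt$ sets.

($\Rightarrow$) Let $\mathcal C$ be a cover by exactly $t$ sets. For every element
$u$ choose a set $S_u\in\mathcal C$ that contains it. We give each chunk its own
node, as follows.
\begin{itemize}
\item A private chunk is processed at its sender.
\item The chunk $c(u,S_u)$ is read at the sender of $(u,S_u)$ and processed at the
  receiver of $(u,S_u)$.
\item The other $d_u-1$ chunks $c(u,S)$ are read in the gadget of $u$ and processed
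  at its $d_u-1$ servers.
\item Filler chunks of sets outside $\mathcal C$ are read and processed at their
  filler servers.
\item The $tK$ filler chunks of sets in $\mathcal C$ are read and processed in the
  pool.
\end{itemize}
This occupies $n$ distinct servers. The uplink of the gadget of $u$ carries no
access path, so its load is $g(d_u-1)\le Dn$. The spine of a set outside
$\mathcal C$ carries no access path either. The gadget of a set in $\mathcal C$
contains at most $2L$ nodes. Each of its spine links carries at most one access
path, since the only spine link between the $j$-th sender and the $j$-th receiver
is $p_{2j-1}p_{2j}$. In both cases Lemma~\ref{lem:spine}(ii) bounds the spine loads
by $C$.

($\Leftarrow$) Take a $(2-\delta)$-feasible embedding. Call a set \emph{busy} if
some access path uses a link of its spine.

First, the busy sets cover $U$. By Lemma~\ref{lem:spine}(i) we have
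$b_1\ge Kn/2>2Dn$, so no access path uses the uplink of an element gadget. The
gadget of $u$ has $d_u-1$ servers and each node processes at most one chunk. Hence
at most $d_u-1$ replicas in this gadget are active, and some chunk $c(u,S)$ is read
at its sender. The private chunk is read there as well, so one of these two chunks
is processed at another server. No other server hangs from the same spine vertex as
this sender. Therefore the access path of that chunk uses the spine of $S$, and $S$
is busy.

Second, every busy set has more than $K/q$ empty filler servers. Otherwise, let $e$
be a link of its spine with $f_e\ge1$. Then $(1-1/q)K\le x_e\le K+2L$, and
Lemma~\ref{lem:spine}(iii) gives
\[
\load(e)\ge b_1+g(x_e)>(2-2/q)\,C\ge(2-\delta)\,C,
\]
a contradiction.

Finally, the tree has $(D-|U|)+2D+MK+tK$ servers, of which $n=MK+2D$ are occupied.
So the number of empty servers is $D-|U|+tK<(t+1)K$. It follows that there are
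fewer than $q(t+1)\le2qt$ busy sets.
\end{proof}

The height in Theorem~\ref{thm:main} grows as $\delta$ decreases. A smaller gap is
present already at the smallest possible height.

\begin{theorem}\label{thm:star}
For $1\le\gamma<5/4$, the problem $\Gap_1(\gamma)$ is NP-hard on trees of height
one, with at most two replicas per chunk type and no idle nodes.
\end{theorem}

\begin{proof}
It is NP-hard to decide whether a graph $(V,E)$ of maximum degree three has an
independent set of size $t$~\cite{GJS76}. Let $n=|V|+|E|$, $b_1=n-1$ and $b_2=4$.
Each vertex is a server with a private chunk and a link of capacity $4(n-1)$. Each
edge is a chunk stored at its two endpoints. We add $n-t$ spare servers with links
of infinite capacity.

($\Rightarrow$) Let $I$ be an independent set of size $t$. The servers of $I$
process their private chunks. Each of the other $n-t$ chunks has a replica outside
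$I$, from which we send it to a spare server of its own. The link of a vertex in
$I$ has load $b_2g(1)=4(n-1)$. Any other vertex server is empty, and its link
carries at most four access paths.

($\Leftarrow$) In a $\gamma$-feasible embedding at least $t$ vertex servers are
occupied. No access path uses the link of such a server, as its load would be at
least $5(n-1)$. So the server processes its private chunk, and no other replica on
it is active. Since every edge has an active replica, the occupied vertices are
independent.
\end{proof}

\subsection{Hardness of problem without bandwidth constraints}

The reductions of~\cite{FPS15} use capacities, height three and a large $b_1$. For
exact optimization none of these is needed. We reduce from \textsc{Max Cut} in
cubic graphs, which is NP-hard~\cite{Yan78}.

\textbf{Construction.} Given a cubic graph $(V,E)$, we create one rack of three
servers per vertex. Each edge is a chunk type. The three servers in the rack of $v$
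store the three edges incident to $v$, one each. We set $n=|E|$, $b_1=2$ and
$b_2=1$, and all capacities are infinite.

\begin{theorem}\label{thm:exact}
For every $m$, computing $\OPT$ in $\EMB_m$ is NP-hard on balanced trees of height
two with infinite capacities, two replicas per chunk type, one replica per server,
$n=\tau$, $b_1=2$ and $b_2=1$.
\end{theorem}

\begin{proof}
Let $\varphi(x)=x(3-x)$, so that $\varphi(0)=\varphi(3)=0$ and
$\varphi(1)=\varphi(2)=2$. Suppose that the rack of $v$ contains $x_v$ nodes and
$a_v$ active replicas. The traffic between nodes contributes
\[
n(n-1)+\sum_vx_v(n-x_v)=2n^2-4n+\sum_v\varphi(x_v)
\]
to the footprint. At least $\max(a_v-x_v,0)$ active replicas in the rack of $v$ lie
on empty servers, and each of them costs at least $2b_1=4$. Since
$\sum_v a_v=\sum_v x_v$, the access paths contribute at least
$2\sum_v|a_v-x_v|\ge\sum_v(\varphi(a_v)-\varphi(x_v))$. Therefore
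\[
F\ge2n^2-4n+\sum_v\varphi(a_v),
\]
with equality if every chunk is processed at its active replica.

Direct each edge towards the rack of its active replica. Replica selections then
correspond to orientations, and $a_v$ is the in-degree of $v$. Call a vertex
\emph{mixed} if its in-degree is one or two. We have shown that
$\OPT=2n^2-4n+2w$, where $w$ is the least number of mixed vertices in an
orientation. It remains to show that $w$ is the least number of uncut edges in a
bipartition $(A,B)$ of $V$.

Given a bipartition, direct the cut edges from $A$ to $B$ and the others
arbitrarily. A mixed vertex is the head of an edge inside $A$ or the tail of an edge
inside $B$. So there are at most as many mixed vertices as uncut edges.

Given an orientation, let $B$ consist of the vertices of in-degree at least two.
Charge each edge inside $A$ to its head, which has in-degree exactly one. Charge
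each edge inside $B$ to its tail, which has out-degree exactly one. This maps the
uncut edges injectively to mixed vertices.
\end{proof}

\subsection{Hardness of problem with multiple chunks per node}

We begin with $m=2$. Fix an integer $\gamma\ge1$. For every $\eta>0$ it is NP-hard
to distinguish $p$-vertex graphs with independence number at least $p^{1-\eta}$ from
those with independence number at most $p^{\eta}$~\cite{Has99,Zuc07}. By Ramsey's
theorem, a graph with independence number at most $a$ and no $(\gamma+1)$-clique has
fewer than $\binom{a+\gamma}{\gamma}\le(a+1)^\gamma$ vertices. Take
$\eta=1/(\gamma+2)$, and let $t$ be $p^{1-\eta}$ rounded down to an even integer.
Then $t>(p^\eta+1)^\gamma$ for large $p$. Adding a vertex adjacent to all others if
necessary, we see that the following is NP-hard.

\begin{quote}
Given a graph with an even number $p>(\gamma+1)^2$ of vertices and an even $t$ with
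$0<t<p$, distinguish whether some $t$ vertices are independent or every $t$ vertices
contain a $(\gamma+1)$-clique.
\end{quote}

The use of small cliques as congested resources is due to Chekuri and
Khanna~\cite{CK04}.

\textbf{Construction.} Let $\ell$ be one more than the number of
$(\gamma+1)$-cliques.
\begin{enumerate}
\item \emph{Chunk Distribution.} Every vertex has its own \emph{chain}, which
  consists of chunks $c_0,\dots,c_{2\ell}$ and servers $s_1,\dots,s_{2\ell}$. Server
  $s_i$ stores $c_{i-1}$ and $c_i$. A rack $A$ has $t/2$ further servers, the first
  of which stores the chunk $c_0$ of every chain. A rack $B$ has $(p-t)/2$ further
  servers, the first of which stores the chunk $c_{2\ell}$ of every chain.
\item \emph{Tree Construction.} Every $(\gamma+1)$-clique has a rack, containing one
  even-numbered server from the chain of each of its vertices. Different cliques get
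  different servers. The remaining chain servers form one more rack.
\item \emph{Bandwidth Constraints.} We set $n=p\ell+p/2$, so that $\tau=2n$. The
  links of chain servers and the uplinks of clique racks have capacity $n-1$. The
  uplink of $B$ has capacity $n^2$, and all other capacities are infinite. We set
  $b_1=\gamma n^2+1$ and $b_2=1$.
\end{enumerate}

\begin{theorem}\label{thm:two}
For every constant $\gamma\ge1$, the problem $\Gap_2(\gamma)$ is NP-hard on balanced
trees of height two, with two replicas per chunk type.
\end{theorem}

\begin{proof}
It suffices to treat integer $\gamma$.

($\Rightarrow$) Let $I$ be an independent set of size $t$. For a vertex in $I$,
occupy the even servers of its chain, and read and process $c_0$ in $A$. For any
other vertex, occupy the odd servers, and read and process $c_{2\ell}$ in $B$. Each
occupied chain server processes its own two chunks, and all servers of $A$ and $B$
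are occupied. No access path uses a link of finite capacity, and every clique rack
contains at most one node. So the embedding is feasible.

($\Leftarrow$) Suppose that every $t$ vertices contain a $(\gamma+1)$-clique and that
a $\gamma$-feasible embedding exists. By the choice of $b_1$, no access path uses a
link of finite capacity. As $\tau=2n$, every node processes exactly two chunks. Hence
both replicas on an occupied chain server are active, and neither replica on an empty
one is.

For $0<i<2\ell$ the chunk $c_i$ is stored only at $s_i$ and $s_{i+1}$, so exactly one
of these servers is occupied. Thus the occupied servers of a chain are exactly the
even ones or exactly the odd ones. In the odd case $c_{2\ell}$ is read in $B$, and
therefore processed in $B$. This can happen for at most $p-t$ chains. So at least $t$
chains are even, and some clique rack contains $\gamma+1$ nodes. Since
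$n>(\gamma+1)^2$, its uplink has load $(\gamma+1)(n-\gamma-1)>\gamma(n-1)$, a
contradiction.
\end{proof}

For larger $m$ the problem contains \textsc{Vertex Cover} directly.

\begin{theorem}\label{thm:three}
Let $3\le m\le\infty$ and let $\gamma\ge1$ be a constant. On trees of height one with
two replicas per chunk type, $\Gap_m(\gamma)$ is NP-hard. With infinite capacities on
such instances, it is NP-hard to approximate $\OPT$ within a factor $\gamma$.
\end{theorem}

\begin{proof}
It is NP-hard to decide whether a graph $(V,E)$ of maximum degree three has a vertex
cover of size $n$~\cite{GJS76}. We may assume $2\le n\le|V|$ and $|E|\le3n$. Let the
vertices be servers, and let each edge be a chunk stored at its endpoints. Set
$b_1=\lceil\gamma\rceil n^2$ and $b_2=1$, and give all links capacity $n-1$. If we
place the nodes on a vertex cover, all chunks can be processed locally, at most three
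per node. This is feasible and has footprint $n(n-1)$. If there is no vertex cover of
size $n$, then every embedding has a nonempty access path. Some link then has load at
least $\gamma n^2$, which proves both claims.
\end{proof}

\section{Approximation of problem with doubled bandwidth}\label{sec:alg}

We now match Theorem~\ref{thm:main}. There are two obstacles: the two kinds of
traffic share the links, and $g$ is concave. Doubling the capacities removes the
first, as each kind of traffic can then use its own copy of the tree. For the second,
we replace $g$ by a tangent on each link. All tangents are determined by $k$ guessed
servers.

For a tuple $z=(z_1,\dots,z_k)$ of servers, repetitions allowed, put
$y_e=\frac nk\,|\{i: z_i\text{ is below }e\}|$. Define the \emph{linearized footprint}
of an embedding by
\begin{equation}\label{eq:lin}
F_z=\sum_e\Bigl(b_1f_e+b_2(n-2y_e)x_e+b_2y_e^2\Bigr)=F+b_2\sum_e(x_e-y_e)^2 .
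\end{equation}
Clearly $F\le F_z$. By the Sampling Lemma (Lemma~\ref{lem:sample}), every embedding
satisfies $F_z\le(1+1/k)F$ for some $z$.

\textbf{Construction.} Let $m=1$; we may assume $\tau\le n$. For each vertex $\rho$ of
$T$ and each tuple $z$, we root $T$ at $\rho$ and build a flow network on two copies
$T'$ and $T''$ of $T$. The copies of a vertex $v$ are $v'$ and $v''$. Unless stated
otherwise, arcs have capacity one and cost zero.
\begin{enumerate}
\item \emph{Supplies.} Each chunk is a vertex of supply one, with an arc to $s'$ for
  every server $s$ that stores it. An \emph{idle vertex} has supply $n-\tau$. The
  vertex $\rho''$ has demand $n$.
\item \emph{Access Layer.} Each link $e$ gives two opposite arcs in $T'$, each of
  capacity $\lfloor\capa(e)/b_1\rfloor$ and cost $b_1$.
\item \emph{Placement.} Each server $s$ has a \emph{gate} vertex, with incoming arcs
  from $s'$ and from the idle vertex, and one outgoing arc to $s''$.
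\item \emph{Inter-connect Layer.} Each link $e$ gives one arc in $T''$, directed
  towards $\rho''$, of cost $b_2(n-2y_e)$. Its capacity $\bar x_e$ is the largest
  integer $x\in[0,n/2]$ with $b_2g(x)\le\capa(e)$.
\end{enumerate}
Some costs may be negative. However, the only simple directed cycles are the pairs of
opposite arcs in $T'$, and these have positive cost. So in polynomial time we can find
an integral flow of minimum cost, or determine that no flow meets the demand.

\begin{theorem}\label{thm:alg}
There is a deterministic algorithm that, given an instance of $\EMB_1$ and an integer
$k\ge1$, runs in time $N^{O(k)}$ and either correctly reports that no feasible
embedding exists, or returns a $2$-feasible embedding of footprint at most
$(1+1/k)\,\OPT$. If every finite capacity is smaller than $b_1$, the returned embedding
is feasible.
\end{theorem}

\begin{proof}
We solve all the networks and turn each optimal flow into an embedding as described
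below. We return the embedding of least footprint, or report infeasibility if no
network has a flow. There are $N^{O(k)}$ networks.

\emph{From flows to embeddings.} An optimal integral flow never uses two opposite arcs,
since cancelling one unit would save $2b_1$. It therefore decomposes into $n$ simple
paths. Each path passes through exactly one gate, and these gates are distinct. We
place the nodes at the corresponding servers. The path of a chunk enters $T'$ at one of
its replicas, which we make active, and we assign the chunk to the node at the gate of
the path. The other $n-\tau$ nodes are idle.

For each link $e$, one of its two arcs in $T'$ carries $f_e$ units and the other
carries nothing. Its arc in $T''$ carries $x_e$ units. So the cost of the flow is
$F_z-b_2\sum_ey_e^2$. Since $g$ increases on $[0,n/2]$, the arc capacities give
\[
b_1f_e\le\capa(e)\qquad\text{and}\qquad b_2g(x_e)\le b_2g(\bar x_e)\le\capa(e).
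\]
Hence the embedding is $2$-feasible. If $\capa(e)<b_1$, then $f_e=0$ and
$\load(e)\le\capa(e)$.

\emph{From an optimal embedding to a flow.} Suppose that the instance is feasible, and
fix an optimal embedding. Some vertex $\rho$ has at most $n/2$ nodes in each component
of $T-\rho$. To find it, start anywhere and repeatedly step into a component with more
than $n/2$ nodes; this walk never turns back. With $\rho$ as the root, every link
satisfies $x_e\le n/2$. By feasibility, $x_e\le\bar x_e$ and
$f_e\le\lfloor\capa(e)/b_1\rfloor$.

Choose $z$ for this embedding by Lemma~\ref{lem:sample}. Route the unit of each chunk
along its access path in $T'$ to the gate of its node. Route the idle supply to the
gates of the idle nodes, and continue from all these gates to $\rho''$. This is a flow
in the network for $(\rho,z)$, of cost at most $(1+1/k)\OPT-b_2\sum_ey_e^2$. The
optimal flow in that network costs no more. Its embedding therefore satisfies
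$F\le F_z\le(1+1/k)\OPT$.
\end{proof}

The last sentence of the theorem gives a PTAS, with no augmentation, for instances
without capacities. For $m=1$ it also covers the hard instances of~\cite{FPS15}, where
$b_1$ exceeds every finite capacity. Thus no constant gap can be obtained from those
instances unless $\mathrm{P}=\mathrm{NP}$.

Without capacities, the same linearization handles two chunks per node.

\begin{theorem}\label{thm:algtwo}
If all capacities are infinite, $\EMB_2$ can be approximated within a factor $1+1/k$ in
time $N^{O(k)}$.
\end{theorem}

\begin{proof}
Fix a root. By Lemma~\ref{lem:sample} it suffices to minimize $F_z$ for every $z$. Let
$w_s$ be the sum of $b_2(n-2y_e)$ over the links between server $s$ and the root. Up to
an additive constant, $F_z$ is the access cost plus the sum of $w_s$ over the occupied
servers.

Add $2n-\tau$ dummy chunks. Form a graph with one vertex per chunk, and with two
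vertices per server joined by an edge of weight zero. Join every chunk $c$ to both
vertices of every server $s$ by edges of weight $w_s/2+b_1d(c,s)$. Here $d(c,s)$ is the
distance from $s$ to the nearest replica of $c$, or zero if $c$ is a dummy. In a perfect
matching every server receives zero or two chunks, so exactly $n$ servers receive two.
Perfect matchings thus describe exactly the embeddings that read each chunk from a
replica nearest to its node, and their weight is $F_z$ up to the constant. A perfect
matching of minimum weight can be found in polynomial time~\cite{Edm65}.
\end{proof}

\subsection{Hardness of faster approximation}

Gap-ETH is the hypothesis that, for some $\eta>0$, no randomized algorithm running in
time subexponential in the number of variables distinguishes satisfiable 3-CNF formulas
from those in which every assignment violates an $\eta$ fraction of the clauses.
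Manurangsi~\cite[Corollary~2]{Man20} proved the following under Gap-ETH, for every
function $f$ and every constant $c>1-1/e$. Given a set family of input length $N$ in
which some $t$ sets cover the universe $U$, no algorithm with running time
$f(t)N^{o(t)}$ finds $t$ sets that cover $c|U|$ elements. We use $c=2/3$.

\textbf{Construction.} We may assume $t\le|U|$. Put $Q=\lceil4|U|/t\rceil\le5|U|/t$,
$R=\lfloor5t/4\rfloor$ and $n=RQ$. The elements are the chunks. Each set has $R$ racks
of $Q$ servers, and each of these servers stores all elements of the set. We set
$b_1=4n^2$ and $b_2=1$, and all capacities are infinite.

\begin{theorem}\label{thm:time}
Assume Gap-ETH. If the number of replicas is unrestricted, then for no function $f$ can
$\EMB_1$ be approximated within $1+1/k$ in time $f(k)N^{o(k)}$. This holds even on
balanced trees of height two with infinite capacities.
\end{theorem}

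\begin{proof}
If all chunks are processed locally and rack $r$ contains $x_r$ nodes, then
\[
F=F_0+\sum_rx_r(Q-x_r),\qquad\text{where }F_0=n(n-1)+n(n-Q)<2n^2 .
\]
Partition $U$ among $t$ covering sets, and cut each part into as few pieces of size at
most $Q$ as possible. There are at most $t+|U|/Q\le5t/4$ pieces, hence at most $R$.
Process each piece locally in a separate rack of its set, and add idle nodes so that
exactly $R$ racks are full. This shows $\OPT\le F_0$.

Now take a $(1+1/k)$-approximate embedding for $k=100t$. Its footprint is below $b_1$,
so all chunks are processed locally, and $\sum_rx_r(Q-x_r)\le2n^2/k$. Consider the $R$
racks with the most nodes. Let $\theta$ be the least number of nodes in one of them,
and let $w$ be the number of nodes outside them. As $n=RQ$, these racks have exactly $w$
empty servers. Every other rack has at most $\theta$ nodes. Hence
\[
\sum_rx_r(Q-x_r)\ge\theta w+(Q-\theta)w=Qw,
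\qquad\text{and so}\qquad
w\le\frac{2R^2Q}{k}\le\frac{5}{32}|U|<\frac{|U|}{6}.
\]
The $R$ racks therefore process at least $5|U|/6$ chunks. The $t$ of them that process
the most chunks account for at least $(t/R)\cdot5|U|/6\ge2|U|/3$ chunks, and their sets
cover these elements. The instance has polynomial size and $k=100t$, so an algorithm
with running time $f(k)N^{o(k)}$ would contradict Manurangsi's theorem.
\end{proof}

\section{The Bandwidth Lemmas}\label{sec:lemmas}

It remains to prove the two facts about $g(x)=x(n-x)$ that were used above.

\begin{lemma}[Spine Lemma]\label{lem:spine}
Let $q,L,K,n$ be positive integers with $K\ge8qL$ and $n\ge3K$. Let $b_1=g(K)$ and
$C=b_1+2Ln$. Then:
\begin{enumerate}
\item[(i)] $b_1\ge Kn/2$;
\item[(ii)] $g(x)\le C$ for $0\le x\le K+2L$, and $b_1+g(x)\le C$ for $0\le x\le2L$;
\item[(iii)] $b_1+g(x)>(2-2/q)\,C$ for $(1-1/q)K\le x\le K+2L$.
\end{enumerate}
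\end{lemma}

\begin{proof}
We have $K+2L\le3K/2\le n/2$. This gives (i), and it shows that $g$ increases on
$[0,K+2L]$. Part (ii) follows from $g(K+2L)\le(K+2L)(n-K)\le b_1+2Ln$ and from
$g(x)\le xn$.

For (iii), monotonicity gives $g(x)\ge g((1-1/q)K)\ge(1-1/q)b_1$. By (i) we have
$2Ln\le Kn/(4q)\le b_1/(2q)$. Therefore
\[
\Bigl(2-\frac2q\Bigr)C\le\Bigl(2-\frac2q\Bigr)\Bigl(1+\frac1{2q}\Bigr)b_1
=\Bigl(2-\frac1q-\frac1{q^2}\Bigr)b_1<b_1+g(x).\qedhere
\]
\end{proof}

The next lemma is the centroid sampling argument of Inaba, Katoh and Imai~\cite{IKI94},
applied to the incidence vectors of the paths from the root to the nodes.

\begin{lemma}[Sampling Lemma]\label{lem:sample}
For every embedding, every root and every integer $k\ge1$, there is a tuple $z$ of $k$
servers with $F_z\le(1+1/k)F$.
\end{lemma}

\begin{proof}
Draw $z_1,\dots,z_k$ independently and uniformly from the $n$ occupied servers. The
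number of samples below a link $e$ is binomial with parameters $k$ and $x_e/n$. So $y_e$
has mean $x_e$, and
\[
\mathbb E\,(x_e-y_e)^2=\frac{n^2}{k}\cdot\frac{x_e}{n}\Bigl(1-\frac{x_e}{n}\Bigr)
=\frac{g(x_e)}{k}.
\]
By~\eqref{eq:lin}, $\mathbb E\,F_z=F+\frac1k\sum_eb_2g(x_e)\le(1+1/k)F$. Some tuple
attains at most the mean.
\end{proof}

\section{Related Work}\label{sec:relwork}

Virtual clusters were introduced by Ballani et al.~\cite{oktopus}. Without input data, a
clique of machines can be embedded in a tree with minimum congestion by dynamic
programming~\cite{DKPS12}. The work closest to ours is~\cite{FPS15} and its
successors~\cite{FPCS15,FPS17}. They give flow, matching and dynamic programming
algorithms for restricted variants, and NP-hardness proofs for variants that combine
replica selection with free placement, including variants without capacities. To our
knowledge, their two-replica reductions rely on capacities or on multiple chunks per
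node, and they determine no approximation thresholds. Our access layer follows their use
of flows for replica selection when the placement is fixed. Rost and Schmid~\cite{RS20}
prove hardness under capacity violations for the general virtual network embedding
problem, where the request and substrate graphs are part of the input.

Choosing points with a small sum of pairwise distances has been studied in other
settings. Bender et al.~\cite{Ben08} give an approximation scheme for processor
allocation in grids. Felzenszwalb~\cite{Fel18} gives a $2$-approximation for choosing one
point from each of several sets in a metric space. The orientation problem in
Theorem~\ref{thm:exact} is a relative of the minimum entropy orientation problem of
Cardinal, Fiorini and Joret~\cite{CFJ08}.

The conflict between one large reservation and many small ones is familiar from
scheduling on unrelated machines, where the classical bounds are $3/2$ and
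$2$~\cite{LST90}. See~\cite{BLMRS24} for the case of two job sizes, and~\cite{Barriers26}
for recent conditional lower bounds. We do not use these results. The additional feature
exploited in Theorem~\ref{thm:main} is that the same small reservations conflict with
many large ones along a path.

\section{Summary and Conclusion}\label{sec:conclusion}

With one chunk per node, and assuming $\mathrm{P}\ne\mathrm{NP}$, two is the least
constant capacity augmentation that makes replica-aware embedding on trees tractable. At
this factor the footprint can be approximated arbitrarily well. Below it, finding any
embedding is hard, even with two replicas per chunk type. With more chunks per node, no
constant augmentation suffices.

Our results leave two questions for $m=1$. On trees of a given small height, such as
three, they place the threshold only between $5/4$ and $2$. Also, the running time bound
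of Theorem~\ref{thm:time} uses many replicas, so a faster scheme may exist when the
replication factor is bounded.

\end{document}
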